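# A computational phase transition for singly-parametric sparse and smooth signal estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** The $\ell_1$-version of sparse and smooth signal estimation on an unweighted graph has a smoothing parameter $\lambda$ and a sparsity parameter $\gamma$. Gómez, He and Pang showed that its solution path in $\gamma$ can be traced in linearly many pivots if $\lambda$ is small enough. We find the exact value $\lambda_c$ at which polynomial behavior ends for two families of graphs. For graphs of maximum degree $\Delta\ge3$, it is $(2\Delta-1)/(2\Delta(\Delta-1))$. For grids of dimension $d\ge2$, it is the value at which the lattice Green function at the origin equals $1/2$; in the plane this means that the arithmetic-geometric mean of $1$ and $1+8\lambda_c$ is $2$. If $\lambda\le\lambda_c$, every path on $n$ vertices has at most $n$ breakpoints. For every fixed $\lambda>\lambda_c$, some paths have $2^{\Omega(n^{1/4})}$ breakpoints. If this $\lambda$ is also rational, then the exact selection of $\gamma$ from a given interval is strongly NP-hard, even for a validation loss with one term. The hard data are signed integers bounded by a constant that depends only on $\lambda$ and the family. On chains and cycles the number of breakpoints is polynomial for every fixed $\lambda$.

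**Keywords** Sparse optimization · Stieltjes matrices · Solution paths · Bilevel programming · Computational threshold

**Mathematics Subject Classification** 90C20 · 90C31 · 90C33 · 90C60 · 62J07

## 1 Introduction

In 2012, Mairal and Yu [14] showed that the Lasso path can have exponentially many pieces. Gómez, He and Pang [7] later identified structured problems that escape this behavior. One of their models recovers a sparse and smooth signal on a graph. Its quadratic loss has the Stieltjes Hessian $I+\lambda L$, where $L$ is the graph Laplacian. They prove that, with a suitable choice of $\lambda$, the $\ell_1$-path of this model is computable in strongly polynomial time. The same then holds for the bilevel problem of choosing the sparsity parameter.

Their condition on $\lambda$ is sufficient for a particular pivoting algorithm, and its failure need not make the problem hard. The matrix is still a well-conditioned Stieltjes matrix. On the pixel grid of an image it also has no entries that an adversary could adjust. This leads to our question: *how much smoothing can be applied before the parametric problem ceases to be polynomially solvable?*

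We answer it for graphs of maximum degree $\Delta\ge3$ and for grids of dimension $d\ge2$. Each family has an explicit critical value $\lambda_c$, which is about $0.2941$ for planar grids. Up to and including $\lambda_c$, the algorithm of [7] needs at most $n$ pivots (Theorem 4). Our main result, Theorem 11, concerns every fixed $\lambda>\lambda_c$. There the path can have $2^{\Omega(n^{1/4})}$ breakpoints. For rational $\lambda$, it is NP-complete to decide whether a given variable vanishes somewhere in a given interval of $\gamma$. Thus, in the worst case, there is no intermediate regime between linear and super-polynomial behavior.

These lower bounds use no large numbers. On a square grid with $\lambda_c<\lambda\le1/2$, the data are integers in $[-87,87]$, and so form a signed 8-bit image. We also show that the diagonal dominance constant in [7, Corollary 20] is optimal (Corollary 12), and that the transition does not occur in one dimension (Theorem 15). Comparisons with earlier work are made in Sect. 5.1.

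As in [7], we are concerned with exact computation. The hardness results do not rule out efficient additive approximation; see Remark 13.

## 2 Problem formulations

Let $G=(V,E)$ be a simple graph with $n$ vertices, let $a\in\mathbb R^V$, and fix $\lambda>0$. Consider

$$
\underset{x\in\mathbb R^V}{\textbf{minimize}}\quad \frac12\sum_{i\in V}(x_i-a_i)^2+\frac\lambda2\sum_{\{i,i'\}\in E}(x_i-x_{i'})^2+\gamma\sum_{i\in V}|x_i|,\qquad\gamma\ge0. \tag{1}
$$

This is problem (3) of [7] with the $\ell_1$-surrogate. It is also the denoising case of the Smooth-Lasso [10] and of GraphNet [8]. The Hessian $Q\triangleq I+\lambda L$ satisfies $Q\mathbf 1=\mathbf 1$ and $Q^{-1}\ge0$. The unique solution $x(\gamma)$ is characterized by

$$
a-Qx=\gamma s\quad\text{for some }s\in\partial\|x\|_1. \tag{2}
$$

In particular, if $x(\gamma)$ has support $\alpha$ and signs $\sigma_\alpha$, then

$$
x_\alpha(\gamma)=[Q_{\alpha\alpha}]^{-1}(a_\alpha-\gamma\sigma_\alpha). \tag{3}
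$$

The path $x(\cdot)$ is continuous with finitely many affine pieces. A *breakpoint* is a value $\gamma>0$ near which it is not affine.

The associated bilevel problem is

$$
\underset{\gamma_1\le\gamma\le\gamma_2}{\textbf{minimize}}\quad\psi(x(\gamma),\gamma), \tag{4}
$$

with $\psi$ quadratic. Once the path is known, (4) amounts to minimizing a univariate quadratic on each piece. The choice $\psi=x_i^2$ is a validation loss with one observation. It gives the following decision problem.

**Vanishing.** Given $G$, an integer vector $a$, a vertex $i$, and integers $0<\gamma_1<\gamma_2$, is $x_i(\gamma)=0$ for some $\gamma\in[\gamma_1,\gamma_2]$?

Write $[N]\triangleq\{1,\dots,N\}$. We study two kinds of families, each with an infinite $\Delta$-regular *host* graph $\mathbb H$:

- $\mathcal B_\Delta$ consists of the graphs of maximum degree at most $\Delta$. Its host is the $\Delta$-regular tree.
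- $\mathcal G_d$ consists of the nearest-neighbor grids $[N_1]\times\dots\times[N_d]$. Its host is $\mathbb Z^d$, and $\Delta\triangleq2d$.

We assume $\Delta\ge3$ until Sect. 7. The family and $\lambda$ are fixed, and all implicit constants may depend on them.

## 3 Walks and the critical value

Let

$$
\mu\triangleq\frac{\lambda}{1+\Delta\lambda},\qquad\theta\triangleq\Delta\mu<1,\qquad\Theta_r\triangleq\frac{\theta^r}{1-\theta}.
$$

Then $\Theta_0=1+\Delta\lambda$. In the rows of vertices of degree $\Delta$, the matrix $(1-\theta)Q$ equals $I$ minus $\mu$ times the adjacency matrix. We therefore give a walk of length $r$ the *weight* $\mu^r$. Two facts hold in every graph of maximum degree at most $\Delta$.

- **(W1)** The walks of length at least $r$ from a given vertex have total weight at most $\Theta_r$.
- **(W2)** A family of walks from a given vertex, none an initial segment of another, has total weight at most $1$.

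For (W2), view the weights as probabilities of disjoint events for a random walk that moves to each neighbor with probability $\mu$ and is otherwise killed.

Fix a vertex $o$ of $\mathbb H$, and let $p_r$ be the probability that the simple random walk from $o$ is at $o$ after $r$ steps. On both hosts $p_r\to0$. The diagonal entry of $(I+\lambda L_{\mathbb H})^{-1}$ is the Green function

$$
g(\lambda)\triangleq(1-\theta)\sum_{r\ge0}\theta^rp_r .
$$

Let $\phi(v)$ be the total weight of the walks from $v$ that end at their first visit to $o$, and let $S\triangleq\sum_{v\ne o}\phi(v)$.

**Proposition 1** *There is a unique $\lambda_c>0$ with $g(\lambda_c)=1/2$, and $g$ is strictly decreasing. If $\lambda>\lambda_c$, then $S>1$ and $\theta>1/2$. Moreover,*

$$
\lambda_c=\frac{2\Delta-1}{2\Delta(\Delta-1)}\ \text{ for }\mathcal B_\Delta,\qquad\operatorname{AGM}(1,1+8\lambda_c)=2\ \text{ for }\mathcal G_2,
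$$

*where $\operatorname{AGM}$ denotes the arithmetic-geometric mean.*

*Proof* The walks from $o$ have total weight $1/(1-\theta)$, and the closed ones have total weight $g/(1-\theta)$. Cutting each walk at its last visit to $o$ gives $g\,(1+S)=1$. Now $S$ is a nonzero power series in $\mu$ with nonnegative coefficients and no constant term. Also $g\to0$ as $\theta\to1$, because $p_r\to0$. So $g$ decreases continuously and strictly from $1$ to $0$. By (W1), $S\le\theta/(1-\theta)$, so $S>1$ implies $\theta>1/2$.

On the tree, $\phi(v)=z^{\operatorname{dist}(v,o)}$ with $z=\mu(1+(\Delta-1)z^2)$, and $S=\Delta z/(1-(\Delta-1)z)$. Thus $S=1$ means $z=1/(2\Delta-1)$. This gives $\mu=(2\Delta-1)/(4\Delta^2-3\Delta)$ and the stated value of $\lambda_c=\mu/(1-\Delta\mu)$.

On $\mathbb Z^2$, $p_{2r}=16^{-r}\binom{2r}{r}^2$. Gauss's formula [2] gives $\sum_r\theta^{2r}p_{2r}=1/\operatorname{AGM}(1-\theta,1+\theta)$. By homogeneity, $g=1/\operatorname{AGM}(1,1+8\lambda)$. □

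For example, $\lambda_c$ equals $5/12$ for $\mathcal B_3$ and $7/24\approx0.2917$ for $\mathcal B_4$. It is approximately $0.2941$ for $\mathcal G_2$ and $0.1841$ for $\mathcal G_3$.

## 4 Linear-step solvability for $\lambda\le\lambda_c$

This side of the threshold follows from a known result and a standard comparison with the host.

**Theorem 2** [7, Theorem 19] *Let $Q$ be a symmetric positive definite Z-matrix. Let $p>0$ satisfy $p_i+Q_{i\alpha}[Q_{\alpha\alpha}]^{-1}p_\alpha>0$ for all index sets $\alpha$ and all $i\notin\alpha$. Then Algorithm IV of [7] computes the solution path of $\min_x\ q^\top x+\frac12x^\top Qx+\gamma\sum_ip_i|x_i|$ in at most $n$ pivots.*

**Lemma 3** *For every graph in the family and every vertex $i$, we have $(Q^{-1})_{ii}>g(\lambda)$.*

*Proof* The matrix $P\triangleq I-L/\Delta$ is symmetric and stochastic, and $Q^{-1}=(1-\theta)\sum_r\theta^rP^r$.

There is a map $\pi:\mathbb H\to V$ with $\pi(o)=i$ and the following property. For each $v$, the $\Delta$ neighbors of $v$ are sent once to each neighbor of $\pi(v)$, and otherwise to $\pi(v)$ itself. On the tree, construct $\pi$ level by level. On $\mathbb Z^d$, fold each coordinate according to the pattern $\dots,1,1,2,\dots,N,N,\dots,2,1,1,\dots$.

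This map sends the simple random walk to the Markov chain with matrix $P$. Hence $(P^r)_{ii}\ge p_r$. The inequality is strict for large even $r$, because $(P^r)_{ii}\ge1/n$ for even $r$ by the Cauchy–Schwarz inequality. □

**Theorem 4** *If $\lambda\le\lambda_c$, then for every graph in the family and every $a$, the path has at most $n$ breakpoints. The path can be computed, and (4) solved, in strongly polynomial time.*

*Proof* By the Neumann series, $-Q_{i\alpha}[Q_{\alpha\alpha}]^{-1}\mathbf 1$ is nondecreasing in $\alpha$. For $\alpha=V\setminus\{i\}$ it equals

$$
\sum_{i'\ne i}\frac{(Q^{-1})_{i'i}}{(Q^{-1})_{ii}}=\frac1{(Q^{-1})_{ii}}-1 .
$$

This is less than $1$ by Lemma 3. So Theorem 2 applies with $p=\mathbf 1$. □

## 5 The case $\lambda>\lambda_c$: a synopsis and related literature

As $\gamma$ decreases, a variable at the edge of the support is pushed away from zero with a force of one unit. The other nonzero variables push it according to their signs, with total force at most $S$. If $S>1$, the two forces can cancel. The variable then responds to very weak signals from distant variables, and acts on them as the function $\max(\cdot,0)$ or $\min(\cdot,0)$. We call it a *gate* and join many gates into a circuit.

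The main obstacle is that signals decay exponentially through the circuit, so the cancellation must be exponentially accurate. Yet the matrix is fixed, the signs are $\pm1$, and the data are to be bounded integers. We attach to each gate a long winding region whose signs serve as the digits of an expansion. Section 6.3 shows that these expansions have no gaps, down to the required scale, whenever $S>1$. The same digits encode the constants of the circuit.

On a grid, a second obstacle is that signals can bypass a gate through its neighborhood, with a strength that we cannot make negligible. We allow for this leakage in Sect. 6.4 and design a circuit in which it is harmless in Sect. 6.5.

### 5.1 Related literature

Problem (1) is a Lasso problem. Monotonicity of the Lasso path under diagonal dominance of the inverse Gram matrix is known from [3, 20] and is closely related to the positive cone condition of [4]. For (1), strict dominance says $(Q^{-1})_{ii}>1/2$ for all $i$. Thus Theorem 4 adds to these works and to [7] only the evaluation of the condition for the two families. The $\ell_0$-, $\ell_1$- and capped $\ell_1$-paths with a Stieltjes matrix are compared further in [9]. For the weighted fused Lasso on a chain, the worst-case path size is quadratic [1].

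Exponentially long paths were constructed for support vector machines in [5] and for the Lasso in [14]. In both cases the matrix is designed by the adversary. The closest hardness result is due to Sharma [17]. Using the design of [14] and a reduction from Partition, he proves that attaining zero validation loss with a Lasso parameter in a given interval is NP-complete. His design has exponentially separated entries, and his number of validation observations grows with the instance. He leaves open the cases of polynomially bounded dynamic range and of a fixed number of validation observations. Theorem 11 settles both, with a matrix that is prescribed by the grid.

Several of our tools are borrowed. The criterion for a series to have no gaps in its subsums goes back to Kakeya [11]. Repeated folding by the absolute value is familiar from neural networks [15, 19]. Carrying a signal together with its negative is the usual way to compute with monotone gates [6]. Finally, the form of our result for $\mathcal B_\Delta$ resembles the transition for the hard-core model, which also occurs at a threshold of the regular tree [18, 21]. The proofs are unrelated.

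## 6 Construction of hard instances

Throughout this section $\lambda>\lambda_c$. By Proposition 1, we may fix $\delta>0$ and an integer $R>2\Delta$ with

$$
\delta=\min\left\{\frac{S-1}4,\ 2\theta-1,\ \frac{\mu^2}2\right\},\qquad\Theta_R<\min\{\delta,\ (1-\theta)\mu^{2\Delta}\}. \tag{5}
$$

### 6.1 Reduction to a fixed sign partition

Let $F\subseteq V$ be the disjoint union of $A$ and $D$. We shall keep the variables in $A$ nonzero and those outside $F$ at zero. The variables in $D$ will be the gates. For $f\in\mathbb R^V$, define

$$
\widehat f\triangleq f_D-Q_{DA}[Q_{AA}]^{-1}f_A,\qquad M\triangleq Q_{DD}-Q_{DA}[Q_{AA}]^{-1}Q_{AD}.
$$

**Lemma 5** *Let $\sigma$ have entries $\pm1$ on $F$ and $0$ elsewhere. Let $\bar x$ equal $\sigma$ on $A$ and $0$ elsewhere. Suppose that $\|b\|_\infty\le B$ and $\Gamma\ge(1+\Delta\lambda)(B+1)$, and put*

$$
a=\Gamma(Q\bar x+\sigma)+b. \tag{6}
$$

*Then, for $|t|\le1$, the vector $x_D(\Gamma-t)$ is the solution of*

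$$
\underset{y\in\mathbb R^D}{\textbf{minimize}}\quad\tfrac12y^\top My-(\widehat b+t\widehat\sigma)^\top y\qquad\textbf{subject to}\quad\sigma_iy_i\ge0,\ \ i\in D. \tag{7}
$$

*Proof* Let $\xi$ minimize $\frac12\xi^\top Q\xi-(b+t\sigma)^\top\xi$ subject to $\xi=0$ outside $F$ and $\sigma_i\xi_i\ge0$ on $D$. Eliminating $\xi_A$ shows that $\xi_D$ solves (7).

We have $(Q\xi)_i=b_i+t\sigma_i$ whenever $i\in A$ or $\xi_i\ne0$. At a component of largest modulus, $|\xi_i|\le|(Q\xi)_i|$. Hence $\|\xi\|_\infty\le B+1\le\Gamma$.

We verify (2) for $x=\Gamma\bar x+\xi$ and $\gamma=\Gamma-t$. The residual is $a-Qx=\Gamma\sigma+b-Q\xi$. If $i\in A$ or $\xi_i\ne0$, its $i$-th component is $\gamma\sigma_i$, and $\sigma_ix_i\ge0$. For all other $i$, we have $x_i=\xi_i=0$ and

$$
|b_i-(Q\xi)_i|\le B+\Delta\lambda(B+1)\le\Gamma-1\le\gamma .
$$

This settles $i\notin F$. For the remaining $i\in D$, it gives $\sigma_i(a-Qx)_i\ge0$, while the optimality of $\xi$ gives $\sigma_i(a-Qx)_i\le\gamma$. □

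### 6.2 Cells and meshes

Let $\ell$ be a large integer. A *cell* is an induced subgraph of $\mathbb H$ made of a *body* $T$ and two *wires*, with the following properties.

- **(C1)** The body has $O(\ell^2)$ vertices and contains the ball of radius $R$ about $o$. We call $o$ the *gate*.
- **(C2)** Each wire is an induced path on $\ell$ vertices. A single edge joins it to the rest of the cell. This edge goes from one end of the wire to a *port*, which is a vertex of $T$ at distance $R$ from $o$. The two ports are distinct.
- **(C3)** The body contains $2\Delta$ vertex-disjoint paths, called *lanes*. Each starts within distance $2\Delta$ of $o$. Each ends at distance at least $m$ from $o$, measured in the cell, where $m=\Omega(\ell^2)$.

Let $J\subseteq[K]^2$. Let $\mathcal E$ be the set of arcs $(p,q)\to(p+1,q)$ and $(p,q)\to(p,q+1)$ with at least one end in $J$. An arc $e$ has tail $e^-$ and head $e^+$.

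The *mesh* $F$ has one copy of a fixed cell for each $e\in\mathcal E$, with gate $o_e$, and one *junction* for each $j\in J$. A junction has an *inlet* and an *outlet*. These are the same vertex if $\Delta\ge4$, and two adjacent vertices if $\Delta=3$. The free end of the first wire of $e$ is joined to the outlet of $e^-$, if $e^-\in J$. The free end of the second wire is joined to the inlet of $e^+$, if $e^+\in J$.

A graph $G$ in the family *accommodates* the mesh if it contains $F$ as an induced subgraph and every vertex of $F$ has degree $\Delta$ in $G$.

**Lemma 6** *For all large $\ell$ there is a cell such that every mesh is accommodated by a graph with $O(K^2\ell^2)$ vertices. In $\mathcal B_\Delta$ this graph can be taken planar. In $\mathcal G_d$ any grid with $N_1,N_2\ge C_0K\ell$ and all other sides at least $2R+3$ accommodates the mesh, where $C_0$ is a constant.*

*Proof* The tree has $\Delta(\Delta-1)\ge2\Delta$ vertices at depth $2$. From $2\Delta$ of them, draw descending lanes to depth $m=\ell^2$. Let $T$ be the union of the lanes and the ball. Attach the wires at two vertices of depth $R$ that are not on lanes. The mesh is planar with maximum degree at most $\Delta$. Adding pendant vertices raises all its degrees to $\Delta$.

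In $\mathbb Z^d$, let $o=0$, $W=2R+1$ and $h=\lfloor\ell/(2W)\rfloor-1$. Consider the path in $\mathbb Z^2$ that starts with $(0,0),(0,1)$ and then traverses the odd rows of $\{0,\dots,h\}\times[h]$ in alternating directions. Consecutive odd rows are linked through one point at their end. This path is induced and has $m\ge h^2/2$ steps. Replace each of its points $z$ by the cube $(Wz,0,\dots,0)+[-R,R]^d$, and let $T$ be the union of these cubes.

Only consecutive cubes are adjacent, so the last cube is at distance at least $m$ from $o$. For the lanes, take the curves in the first coordinate plane that run parallel to the center line, at offsets $1,\dots,2\Delta$ to its left. They are disjoint and lie in $T$, because $2\Delta<R$. For the wires, take the points $\pm(R+r)\mathbf e_1$ with $r\in[\ell]$. Properties (C1)–(C3) hold, and the first two coordinates of every point of $T$ are at most $\ell/2$ in modulus.

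Place junction $j$ at $2(R+\ell+1)j$ in the first coordinate plane. Center a translate of the cell at the midpoint of each horizontal arc. Do the same for vertical arcs, after exchanging the first two coordinates. In the maximum norm, each gate is at distance at least $R+\ell+1$ from all other gates and arcs. Hence the union has no edges other than those of the mesh. It fits in the interior of the stated grids. □

### 6.3 Cancellation to exponential accuracy

For a vertex $v$ of the cell, let $w(v)$ be the total weight of the walks in the cell from $v$ that end at their first visit to $o$. List $T\setminus\{o\}$ as $v_1,v_2,\dots$ so that the numbers $w_r\triangleq w(v_r)$ are nonincreasing.

**Lemma 7** *We have $\sum_rw_r\ge1+3\delta$. Moreover,*

$$
\sum_{r'>r}w_{r'}\ge(1+\delta)w_r\qquad\text{whenever }w_r>\Theta_m. \tag{8}
$$

*Proof* By (W2), $w\le\phi\le1$. A walk of length at most $R$ that ends at $o$ stays in $T$. So (W1), applied to reversed walks, gives $w(v)\ge\phi(v)-\Theta_R$ on $T$ and $\sum_rw_r\ge S-\Theta_R\ge1+3\delta$.

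Fix $r$ with $w_r>\Theta_m$, and let $U\triangleq\{o,v_1,\dots,v_r\}$. Then $w\ge w_r$ on $U$. For $v\ne o$, the value $w(v)$ is $\mu$ times the sum of $w$ over the neighbors of $v$ in the cell. Therefore, if at least $2\Delta$ edges join $U$ to $T\setminus U$, then

$$
\sum_{r'>r}w_{r'}\ge2\Delta\mu\,w_r=2\theta w_r\ge(1+\delta)w_r .
$$

We find such edges in the first two of the following three cases.

*Case 1: $w_r<\mu^{2\Delta}$.* Each lane starts at a vertex with $w\ge\mu^{2\Delta}$, which is in $U$. It ends at a vertex with $w\le\Theta_m$, which is not. So each lane supplies an edge.

*Case 2: $w_r\ge\mu^{2\Delta}$ and $U$ contains all neighbors of $o$.* By (5), $w>\Theta_R$ on $U$. So $U$ lies within distance $R-1$ of $o$, and every edge of $\mathbb H$ leaving $U$ ends in $T$. It suffices to find $2\Delta$ edge-disjoint infinite rays starting at neighbors of $o$. On the tree, take one descending ray through each vertex of depth $2$. On $\mathbb Z^d$, take the $4d$ rays from $\pm\mathbf e_{i+1}$ in the directions $\pm\mathbf e_i$, with indices modulo $d$.

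*Case 3: some neighbor $v'$ of $o$ is not in $U$.* Let $\phi^*\triangleq\max_{v\ne o}\phi(v)\ge\mu$. At distance two or more from $o$, the first-step equation gives $\phi\le\theta\phi^*$. So the maximum is attained at a neighbor of $o$, and by symmetry at all of them. For a vertex $v''$ at distance two, (5) gives

$$
w(v'')\le\theta\phi^*<\phi^*-\Theta_R\le w(v')\le w_r .
$$

Thus $v''\notin U$ as well. Since $w_r\le\phi^*\le1$,

$$
\sum_{r'>r}w_{r'}\ge w(v')+w(v'')\ge\phi^*-\Theta_R+\mu^2\ge\phi^*+\delta\ge(1+\delta)w_r .
$$

This proves (8) in every case. □

Now let $G$ accommodate a mesh $F$. Let $D$ be the set of gates, indexed by $\mathcal E$, and let $A=F\setminus D$. By the Neumann series,

$$
\widehat f_e=f(o_e)+\sum_{v\in A}\phi_e(v)f(v). \tag{9}
$$

Here $\phi_e(v)$ is the total weight of the walks in $F$ from $v$ to $o_e$ that meet a gate only at their end.

Let $v_{e,r}$ be the copy of $v_r$ in cell $e$, and define matrices $\Phi^r$ by $\Phi^r_{e'e}\triangleq\phi_{e'}(v_{e,r})$. The following procedure treats all gates at once.

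> **Algorithm I: greedy choice of signs**
>
> **Initialization.** Let $u^0=u\in\mathbb R^{\mathcal E}$ be given.
>
> **General iteration** ($r=1,\dots,|T|-1$). For each $e$, set $\tau^r_e=-1$ if $u^{r-1}_e\ge0$, and $\tau^r_e=1$ otherwise. Let $u^r=u^{r-1}+\Phi^r\tau^r$.
>
> **Output.** The vector $\tau\in\mathbb R^V$ with $\tau(v_{e,r})=\tau^r_e$ and all other entries zero.

**Proposition 8** *Let $\ell\ge K$ be sufficiently large. If $\|u\|_\infty\le1+2\delta$, then the output of Algorithm I satisfies $\|u+\widehat\tau\|_\infty\le2\Theta_m$.*

*Proof* Walks from $v_{e,r}$ that stay in cell $e$ contribute $w_rI$ to $\Phi^r$. Any other contributing walk visits a port of that cell, possibly at time zero, and then makes more than $\ell$ steps.

Let $H$ be the total weight of the walks from $v_r$ that avoid $o$ and end at their first visit to a port. Extending them to $o$ by a shortest path shows that $w_r\ge H\mu^R$. So every entry of $\Phi^r-w_rI$ lies in $[0,\mu^{-R}\Theta_\ell w_r]$. As $|\mathcal E|\le4\ell^2$,

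$$
\|\Phi^r-w_rI\|_\infty\le\zeta w_r,\qquad\zeta\triangleq4\ell^2\mu^{-R}\Theta_\ell .
$$

Note that $\zeta\to0$ as $\ell\to\infty$. The choice of signs gives $|u^r_e|\le\big||u^{r-1}_e|-w_r\big|+\zeta w_r$. Hence

$$
\|u^r\|_\infty\le\max\{\|u^{r-1}\|_\infty-(1-\zeta)w_r,\ (1+\zeta)w_r\}.
$$

The last iterate is $u+\widehat\tau$. By iteration, its norm is at most the largest of the numbers

$$
\|u\|_\infty-(1-\zeta)\sum_rw_r\qquad\text{and}\qquad(1+\zeta)w_r-(1-\zeta)\sum_{r'>r}w_{r'}\quad(r\ge1).
$$

For small $\zeta$, Lemma 7 shows that all of these are nonpositive, except possibly those with $w_r\le\Theta_m$. The exceptions are at most $2\Theta_m$. □

### 6.4 Simulation of circuits

Write $[z]_+=\max(z,0)$ and $[z]_-=\min(z,0)$. A *circuit* on $J$ assigns to each arc $e$ a type $\sigma_e\in\{+,-\}$ and two numbers $\beta_e,\eta_e\in[-1,1]$. Given an input $t\in[-1,1]$ and a *leakage* $\omega\ge0$, its values are defined by $\bar Z_j=0$ for $j\notin J$ and

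$$
\bar Y_e=[\bar Z_{e^-}+\beta_e+\eta_et]_{\sigma_e},\qquad\bar Z_j=\sum_{e:\,e^+=j}(\bar Y_e+\omega\bar Z_{e^-})\quad(j\in J). \tag{10}
$$

This is a recursion on the level $|j|\triangleq p+q$ of $j=(p,q)$. Define the constants

$$
B_0\triangleq\lceil1+\Delta\lambda\rceil,\qquad B\triangleq B_0+\tfrac12,\qquad\Gamma\triangleq\lceil(1+\Delta\lambda)(B+1)\rceil. \tag{11}
$$

**Proposition 9** *There is a constant $C$ with the following property. Let a circuit on $J\subseteq[K]^2$ be given, let $\ell\ge CK$, and let $G$ accommodate the mesh. Then there are a leakage $\omega\ge0$ and an integer vector $a$ with*

$$
\|a\|_\infty\le2\Gamma(1+\Delta\lambda)+B
$$

*such that, for every arc $e$ and every $|t|\le1$, the value $x_{o_e}(\Gamma-t)$ is a positive multiple of*

$$
[\bar Z_{e^-}(t)+\beta_e+\eta_et+\mathrm{err}_e(t)]_{\sigma_e},\qquad\text{where }|\mathrm{err}_e(t)|\le\theta^{\ell/2}.
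$$

*If $\lambda$ and the circuit are rational, then $a$ is computable in time polynomial in the sizes of $G$ and the circuit.*

*Proof* We first put (7) in the form of a network, then choose the data, and finally compare the network with (10).

**Step 1: the network equations.** Consider a cell with the two junction vertices $j^-$ and $j^+$ to which it is attached. Among the walks of positive length whose interior vertices are non-gate vertices of this cell, denote the total weights as follows:

- $\kappa_\pm$ for the walks from $o$ to $j^\pm$;
- $\nu$ for those from $j^-$ to $j^+$;
- $W_o$ and $W_\pm$ for those from $o$ to $o$ and from $j^\pm$ to $j^\pm$.

By (W1) and (W2),

$$
\mu^{R+\ell+1}\le\kappa_\pm\le\Theta_\ell,\qquad W_o\le\theta,\qquad W_\pm\le\mu .
$$

Let $\kappa_0$ be the total weight of the walks from $j^\pm$ to its port with interior in the wire. Then $\kappa_\pm\ge\kappa_0\mu^R$. Cutting a walk from $j^-$ to $j^+$ at its first visit to the first port and its last visit to the second port gives $\nu\le\kappa_0^2\Theta_0$. Hence

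$$
\nu\le\Theta_0\,\mu^{-2R}\kappa_-\kappa_+. \tag{12}
$$

Let $y$ solve (7), where $\sigma(o_e)=\sigma_e$, and put $f\triangleq\widehat b+t\widehat\sigma$. Extend $y$ to $\tilde y\in\mathbb R^F$ so that $(Q_{FF}\tilde y)_A=0$; then $(Q_{FF}\tilde y)_D=My$. Let $z_j$ and $z'_j$ be the values of $\tilde y$ at the outlet and the inlet of $j$, both taken to be zero for $j\notin J$.

Eliminate the non-gate vertices of all cells. With $\chi_0\triangleq1/(1-W_o)$, the optimality conditions of (7) become

$$
y_e=\chi_0\,[\kappa_-z_{e^-}+\kappa_+z'_{e^+}+(1-\theta)f_e]_{\sigma_e}. \tag{13}
$$

For $j\in J$, set

$$
\mathrm{in}_j\triangleq\sum_{e^+=j}(\kappa_+y_e+\nu z_{e^-}),\qquad\mathrm{out}_j\triangleq\sum_{e^-=j}(\kappa_-y_e+\nu z'_{e^+}).
$$

If $\Delta\ge4$, the junction equation is $z_j=z'_j=2(W_++W_-)z_j+\mathrm{in}_j+\mathrm{out}_j$. If $\Delta=3$, the equations are

$$
z_j=2W_-z_j+\mu z'_j+\mathrm{out}_j,\qquad z'_j=2W_+z'_j+\mu z_j+\mathrm{in}_j .
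$$

In both cases the coefficients of the junction values on the right are nonnegative, with row sums at most $\theta$. Solving gives

$$
z_j=\chi_1\,\mathrm{in}_j+\chi_2\,\mathrm{out}_j,\qquad z'_j=\chi_3\,\mathrm{in}_j+\chi_4\,\mathrm{out}_j. \tag{14}
$$

The numbers $\chi_0,\dots,\chi_4$ lie in $[\mu,\Theta_0]$ and are the same for all cells and junctions. Define

$$
\kappa\triangleq\chi_0\chi_1\kappa_-\kappa_+,\qquad\omega\triangleq\frac{\nu}{\chi_0\kappa_-\kappa_+},\qquad\kappa_e\triangleq\kappa_-\kappa^{|e^-|}.
$$

By (12), $\omega=O(1)$. Since $1\le|e^-|\le2K$, we have $\mu^{(4K+1)(R+\ell+2)}\le\kappa_e\le\Theta_\ell$ for large $\ell$. As $m=\Omega(\ell^2)$, a sufficiently large $C$ ensures that

$$
\Theta_0\kappa_e\le\delta,\qquad\Theta_m\le\theta^\ell\kappa_e. \tag{15}
$$

**Step 2: choice of the data.** We want $\widehat\sigma$ and $\widehat b$ to be close to the vectors with components

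$$
\sigma^*_e\triangleq\Theta_0\kappa_e\eta_e,\qquad b^*_e\triangleq\Theta_0\kappa_e\beta_e .
$$

Both have norm at most $\delta$.

Let $\sigma^0$ equal $\sigma_e$ at $o_e$, equal $1$ on wires and junctions, and vanish elsewhere. Wires and junctions are farther than $R$ from all gates. So (9) and (W1) give $\|\widehat{\sigma^0}\|_\infty\le1+\delta$. Run Algorithm I with $u=\widehat{\sigma^0}-\sigma^*$, and add its output to $\sigma^0$. The resulting vector $\sigma$ has entries $\pm1$ on all of $F$, and

$$
\|\widehat\sigma-\sigma^*\|_\infty\le2\Theta_m. \tag{16}
$$

Next choose $\rho$ with $\|\rho\|_\infty\le1/2$ so that $\Gamma(Q\bar x+\sigma)+\rho$ is integral. By (9) and (W1), $\|\widehat\rho\|_\infty\le\Theta_0/2\le B_0/2$. We may therefore run Algorithm I again, with $u=(\widehat\rho-b^*)/B_0$. For its output $\tau$, put $b\triangleq\rho+B_0\tau$. Then $\|b\|_\infty\le B$ and

$$
\|\widehat b-b^*\|_\infty\le2B_0\Theta_m. \tag{17}
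$$

The vector $a$ in (6) is integral. It obeys the stated bound because $\|Q\|_\infty\le1+2\Delta\lambda$. By Lemma 5, $x_D(\Gamma-t)=y$.

For rational inputs, the walk weights used here come from inverting rational matrices of order at most $|F|$. They and the iterates of Algorithm I have polynomial bit size.

**Step 3: comparison with the circuit.** Rescale by

$$
z_j=\kappa^{|j|}Z_j,\qquad z'_j=\kappa^{|j|}Z'_j,\qquad y_e=\chi_0\kappa_eY_e .
$$

Let $X$ be the maximum of $1$ and all $|Z_j|$, $|Z'_j|$ and $|Y_e|$. Equation (13) becomes

$$
Y_e=\Big[Z_{e^-}+\chi_0\chi_1\kappa_+^2Z'_{e^+}+\frac{f_e}{\Theta_0\kappa_e}\Big]_{\sigma_e}=[Z_{e^-}+\beta_e+\eta_et+O(\theta^\ell X)]_{\sigma_e},
$$

where the second equality uses (15)–(17). Similarly,

$$
\frac{\chi_1\,\mathrm{in}_j}{\kappa^{|j|}}=\sum_{e^+=j}(Y_e+\omega Z_{e^-}),\qquad\frac{\mathrm{out}_j}{\kappa^{|j|}}=\sum_{e^-=j}(\chi_0\kappa_-^2Y_e+\nu\kappa Z'_{e^+})=O(\theta^\ell X).
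$$

By (14), the pair $(Y,Z)$ satisfies (10) with errors $O(\theta^\ell X)$. Also $Z'_j=(\chi_3/\chi_1)Z_j+O(\theta^\ell X)$.

The recursion (10) has at most $2K$ levels, each with a bounded Lipschitz constant. Induction on the level thus gives a constant $C_1\geq1$ with two properties. The values $\bar Y_e$, $\bar Z_j$ and $(\chi_3/\chi_1)\bar Z_j$ have modulus at most $C_1^K$. The values $Y_e$, $Z_j$ and $Z'_j$ differ from them by at most $C_1^K\theta^\ell X$, and the same bound holds for the arguments of the gates.

For large $C$ we have $C_1^K\theta^\ell\le1/2$. Then $X\le C_1^K+X/2$, so $X\le2C_1^K$. All errors are therefore at most $2C_1^{2K}\theta^\ell$, which is at most $\theta^{\ell/2}$ for large $C$. □

### 6.5 A summarizing hardness result

Call $c\in(0,1)^k$ *rapidly decreasing* if $c_r>\sum_{r'>r}c_{r'}$ for all $r$. Let $\Sigma(c)$ be the set of sums $\sum_r\pm c_r$.

**Lemma 10** *Let $c^+$ and $c^-$ be rapidly decreasing vectors of length $k$, and put*

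$$
\Psi(t)\triangleq\operatorname{dist}(t,\Sigma(c^+))+\operatorname{dist}(t,\Sigma(c^-)).
$$

*There is a circuit with $K=2k+3$ and a junction $j^*$ of the highest level such that $\bar Z_{j^*}(t)=(1+\omega)^{k+2}\Psi(t)$ for every $\omega\ge0$. Its coefficients belong to $\{0,\pm1,\pm c_r^+,\pm c_r^-\}$.*

*Proof* We use nonpositive coordinates and translate at the end. For a rapidly decreasing $c$, define $U_0=|t|$ and $U_r=|U_{r-1}-c_r|$.

Let $d_r(t)$ be the distance from $t$ to the set of sums $\sum_{r'\ge r}\pm c_{r'}$. This function is even. The sums that begin with $+c_r$ are positive, so $d_r(t)=d_{r+1}\big(\big||t|-c_r\big|\big)$. Since $d_{k+1}(t)=|t|$, we get $U_k=\operatorname{dist}(t,\Sigma(c))$.

Consider the triangle of junctions $(p,q)$ with $p,q\le0$ and $r\triangleq p+q+k\ge0$. Give both arcs entering $(p,q)$ the type $(-1)^p$, and choose their coefficients as follows.

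- If $r=0$, take $\beta_e=0$, with $\eta_e=1$ on one arc and $\eta_e=-1$ on the other.
- If $r\ge1$, take $\eta_e=0$ and $\beta_e=-(-1)^{p'}c_r$, where $p'$ is the first coordinate of $e^-$.

We claim that $\bar Z_{(p,q)}=(-1)^pU_r$. For $r=0$, this follows from the identity $[z]_\pm+[-z]_\pm=\pm|z|$. For $r\ge1$, the two tails carry $U_{r-1}$ and $-U_{r-1}$ by induction, so their leakage terms cancel. The two gates receive $\pm(U_{r-1}-c_r)$, and the same identity proves the claim. In particular, the apex $(0,0)$ carries $\operatorname{dist}(t,\Sigma(c))$.

Take one triangle for $c^+$ and one for $c^-$. Translate them, keeping their types and coefficients, so that their apexes are $(-k-2,0)$ and $(0,-k-2)$. They are then disjoint. Add as junctions the points of the two axis segments from these apexes to $j^*=(0,0)$. Give all remaining arcs the type $+$ and zero coefficients.

An arc entering a new junction from outside $J$ contributes zero. Each of the $k+2$ steps along a segment multiplies a nonnegative value by $1+\omega$. The two contributions add at $j^*$. □

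**Theorem 11** *Fix a family $\mathcal B_\Delta$ with $\Delta\ge3$ or $\mathcal G_d$ with $d\ge2$, and fix $\lambda>\lambda_c$. Let $\Gamma$ and $B$ be given by (11). The following hold even if the data are restricted to integer vectors with $\|a\|_\infty\le2\Gamma(1+\Delta\lambda)+B$.*

*(a) For all large $n$, some graph in the family with at most $n$ vertices has a path with $2^{\Omega(n^{1/4})}$ breakpoints in $[\Gamma-1,\Gamma+1]$. In particular, for $\mathcal G_2$, the $N\times N$ grid has such a path with $2^{\Omega(\sqrt N)}$ breakpoints.*

*(b) If $\lambda$ is rational, then* Vanishing *is NP-complete, even for the fixed interval $[\Gamma-1,\Gamma+1]$. Hence (4) is strongly NP-hard, already for $\psi=x_i^2$.*

*For $\mathcal B_\Delta$, the graphs can be taken planar. If $\Delta\lambda\le2$, the data satisfy $\|a\|_\infty\le87$.*

*Proof* Let $n_1,\dots,n_k$ be nonnegative integers. Partition asks whether $\sum_rs_rn_r=0$ for some $s\in\{\pm1\}^k$, and is NP-complete [12]. Put

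$$
\epsilon\triangleq\frac{2^{-k-2}}{1+\sum_rn_r},\qquad c^\pm_r\triangleq2^{-r}\pm\epsilon n_r .
$$

Both vectors are rapidly decreasing. The numbers $t_s\triangleq\sum_rs_r2^{-r}$ are the odd multiples of $2^{-k}$ in $(-1,1)$, and

$$
\Sigma(c^\pm)=\Big\{t_s\pm\epsilon\sum_rs_rn_r\ \Big|\ s\in\{\pm1\}^k\Big\}.
$$

If $s$ solves Partition, then $\Psi(t_s)=0$. Suppose instead that there is no solution. Two points of $\Sigma(c^+)$ and $\Sigma(c^-)$ with the same $s$ are then at least $2\epsilon$ apart. Two points with different $s$ are at least $2^{1-k}-2^{-k-1}\ge2\epsilon$ apart. Hence $\Psi\ge2\epsilon$ everywhere.

Take the circuit of Lemma 10. On one arc $e$ leaving $j^*$, change $\beta_e$ to $-\epsilon$; this affects no junction value. Let $i=o_e$. Choose $\ell=O(k+\log(1/\epsilon))$ with $\ell\ge CK$ and $\theta^{\ell/2}<\epsilon$. By Lemma 6 and Proposition 9, we obtain an instance in which $x_i(\Gamma-t)$ is a positive multiple of

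$$
[(1+\omega)^{k+2}\Psi(t)-\epsilon+\mathrm{err}_e(t)]_+,\qquad|\mathrm{err}_e(t)|<\epsilon .
$$

Thus $x_i(\Gamma-t)=0$ if $\Psi(t)=0$, and $x_i(\Gamma-t)>0$ if $\Psi(t)\ge2\epsilon$.

For rational $\lambda$, this is a polynomial reduction from Partition to Vanishing. For membership in NP, guess the sign pattern of $x(\gamma)$. Conditions (2) then become a linear feasibility problem in $(x,\gamma)$. This proves (b).

For (a), take all $n_r=0$, so that $\ell=O(k)$. Then $x_i(\Gamma-t)$ vanishes at the $2^k$ odd multiples of $2^{-k}$ in $[-1,1]$, and is positive at the even multiples. So there are at least $2^k$ breakpoints. By Lemma 6, the graph has $O(k^4)$ vertices, and for $\mathcal G_2$ any side length above a constant times $k^2$ suffices.

Finally, $\Delta\lambda\le2$ gives $B\le7/2$ and $\Gamma\le14$, so $\|a\|_\infty\le87$. □

Corollary 20 of [7] gives an $n$-step algorithm for a Stieltjes matrix with unit $\ell_1$-weights under a condition whose unscaled form is the case $\epsilon=0$ of

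$$
Q_{ii}>\sum_{v\ne i}|Q_{iv}|+(1-\epsilon)\sum_{v\ne i'}|Q_{i'v}|\qquad\text{for all }i\ne i'. \tag{18}
$$

This condition cannot be relaxed by any constant.

**Corollary 12** *For every $\epsilon\in(0,1)$, there are Stieltjes matrices satisfying (18) whose unit-weight $\ell_1$-paths have $2^{\Omega(n^{1/4})}$ breakpoints. The problem (4) is strongly NP-hard over the Stieltjes matrices satisfying (18).*

*Proof* For a $\Delta$-regular graph, (18) says $\Delta\lambda<1/(1-\epsilon)$. For $\mathcal B_\Delta$ we have $\Delta\lambda_c=1+1/(2\Delta-2)$. So for large $\Delta$, some rational $\lambda>\lambda_c$ satisfies this inequality.

To make the accommodating graph regular, take two copies of it and join each vertex of degree less than $\Delta$ to its twin. After at most $\Delta$ repetitions the graph is regular and still accommodates the mesh. The proof of Theorem 11 applies unchanged. □

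**Remark 13** For $d=2$ and $\lambda=1$, problem (1) is an ordinary Lasso problem whose design stacks $I$ on the incidence matrix of the grid. The design has entries in $\{0,\pm1\}$, and its Gram matrix has condition number at most $9$. This gives the cases left open in [17] that were mentioned in Sect. 5.1.

Two restrictions of Theorem 11 are essential. First, it concerns exact optimization. By (3) and $\|[Q_{\alpha\alpha}]^{-1}\|_\infty\le1$, the path is $1$-Lipschitz in the maximum norm, so a grid search approximates (4) additively. Second, the data have both signs. If $a\ge0$, then $x(\gamma)\ge0$, and (3) shows that the path is monotone for every $\lambda$.

## 7 The one-dimensional case

We now show that the assumptions $\Delta\ge3$ and $d\ge2$ in Theorem 11 are needed. The first step holds on every graph: variables may enter and leave the support very often, but they seldom reverse their signs. Let $s(\gamma)\triangleq(a-Qx(\gamma))/\gamma$ be the subgradient in (2).

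**Proposition 14** *For every $\lambda>0$ and every graph of maximum degree at most $\Delta$, the total variations of the functions $s_i$ on $(0,\infty)$ sum to at most $(1+2\Delta\lambda)n$.*

*Proof* Put $\tau=1/\gamma$ and $x^0=Q^{-1}a$, so that $Q^{-1}s=\tau(x^0-x)$. Consider an open interval on which the sign pattern is constant, with support $\alpha$ and complement $\bar\alpha$. There $s_\alpha$ is constant and $x_{\bar\alpha}=0$. Hence

$$
\frac{ds_{\bar\alpha}}{d\tau}=\widetilde Q\,x^0_{\bar\alpha},\qquad\widetilde Q\triangleq[(Q^{-1})_{\bar\alpha\bar\alpha}]^{-1}=Q_{\bar\alpha\bar\alpha}-Q_{\bar\alpha\alpha}[Q_{\alpha\alpha}]^{-1}Q_{\alpha\bar\alpha}.
$$

The matrix $\widetilde Q$ is a symmetric Z-matrix with diagonal entries at most $1+\Delta\lambda$. Also $\widetilde Q\mathbf 1=\mathbf 1-Q_{\bar\alpha\alpha}[Q_{\alpha\alpha}]^{-1}\mathbf 1\ge\mathbf 1$. So its absolute column sums are at most $1+2\Delta\lambda$.

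For $i\in\bar\alpha$, we have $\tau|x^0_i|=|(Q^{-1}s)_i|\le1$. Therefore

$$
\Big\|\frac{ds}{d\tau}\Big\|_1\le(1+2\Delta\lambda)\sum_{i:\ \tau|x^0_i|\le1}|x^0_i| .
$$

Each index $i$ contributes at most $1$ to the integral of the last sum over $\tau>0$. □

**Theorem 15** *On a graph of maximum degree at most two, the path has at most $\lceil(1+4\lambda)n\rceil(n^3+1)$ breakpoints. For fixed rational $\lambda$ and rational data, (4) is solvable in polynomial time.*

*Proof* By Proposition 14, we can divide $(0,\infty)$ into at most $\lceil(1+4\lambda)n\rceil$ intervals, on each of which the total variation of $s$ is at most $1$. A sign reversal requires variation $2$. So on each interval there is a fixed $\sigma\in\{\pm1\}^V$ with $\sigma_ix_i\ge0$ for all $i$.

Let $\gamma^*$ be a breakpoint inside such an interval. By (3), the supports on its two sides differ. Thus some vertex $i$ is in the support on one side only, and $x_i(\gamma^*)=0$. Let $\alpha$ be the connected component of that support containing $i$. Then $\gamma^*$ is the root of the nonzero affine function $\big([Q_{\alpha\alpha}]^{-1}(a_\alpha-\gamma\sigma_\alpha)\big)_i$. So the pair $(\alpha,i)$ determines $\gamma^*$. A graph of maximum degree two has at most $n^2$ connected vertex sets, which gives at most $n^3$ such pairs. Adding the endpoints of the intervals proves the bound.

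For rational data, the breakpoints have polynomial bit size, and so are separated by a known amount of polynomial bit size. To pass from one piece to the next, solve (1) exactly at a point just beyond the current breakpoint. This takes polynomial time, since (1) is a convex quadratic program [13]. The sign pattern and a ratio test then give the next piece. □

In summary, the worst-case path size for $\mathcal B_\Delta$ with $\Delta\ge3$ and for $\mathcal G_d$ with $d\ge2$ jumps from linear to super-polynomial exactly at $\lambda_c$. For chains and cycles it is polynomial at every fixed $\lambda$. We do not know whether the exponent $1/4$ can be raised to $1$, as it can for general parametric programs [14, 16]. Our meshes contain cycles, so the case of trees also remains open.
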